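# MAP Estimation and Kalman Smoothing with PLQ Densities: Sharp Error Bounds for Arbitrary Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and sparse smoothers replace the quadratic terms of the Kalman smoother by piecewise linear quadratic (PLQ) penalties, scaled so that the associated densities keep the prescribed means and covariances. The classical smoother can still be used under such a model, and its error covariance does not change. We ask how much worse the MAP estimator can be than the classical one when the PLQ model is exactly right.

Errors are measured in the norm for which the classical estimator has mean squared error $n$, the number of unknowns. For the Huber density, and for all differentiable symmetric PLQ densities, we show that the MAP error is $O(n)$. For all symmetric PLQ densities it is $O(n\log n)$, and the $\ell_1$ density attains this order. Without symmetry, the sharp order is $n^2$. The bounds require no condition on the model matrices and do not depend on the number of measurements. In particular, the Huber smoother is within a constant factor of the Kalman smoother for every time-varying system and every horizon.

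## 1. Introduction

Suppose that an unknown $x\in\mathbb R^n$ is described by a prior equation and a measurement equation,
$$\mu=Gx+w,\qquad z=Hx+v. \tag{1.1}$$
Here $G$ is invertible, and $w,v$ are independent and centered, with positive definite covariances $Q,R$. The best linear estimate $\hat x_{\rm lin}$ minimizes $\|\mu-Gx\|^2_{Q^{-1}}+\|z-Hx\|^2_{R^{-1}}$. In a state space model, it is the Kalman smoother. Its error covariance is $\Sigma=(G^TQ^{-1}G+H^TR^{-1}H)^{-1}$, so
$$\mathbb E\,\|\hat x_{\rm lin}-x\|^2_{\Sigma^{-1}}=n \tag{1.2}$$
for all matrices and all noise laws.

Aravkin, Burke and Pillonetto (2013, Section 3) construct non-Gaussian models with the same $Q$ and $R$. They give the whitened noise $\xi=(Q^{-1/2}w,R^{-1/2}v)\in\mathbb R^m$ independent coordinates with densities proportional to $\exp(-\rho_i)$, where each $\rho_i$ is a scalar PLQ penalty normalized to mean $0$ and variance $1$. With $\rho(\xi)=\sum_i\rho_i(\xi_i)$, the MAP estimator $\hat x$ solves
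$$\min_x\ \rho\big(Q^{-1/2}(\mu-Gx),\,R^{-1/2}(z-Hx)\big). \tag{1.3}$$
They show how to compute it by interior point methods.

Since the covariances are matched, (1.2) remains true in this model and provides a benchmark. Does $\hat x$ satisfy a similar guarantee? We obtain the following answer.

| Scalar penalties | Worst-case ratio of MAP error to (1.2) |
|---|---|
| symmetric and differentiable (Huber, soft insensitive) | bounded |
| quadratic tails (elastic net) | bounded |
| symmetric ($\ell_1$, Vapnik) | $O(\log n)$, attained by $\ell_1$ |
| arbitrary | $O(n)$, attained by the quantile loss |

It is known that the ratio can exceed one. For Gaussian designs and Laplace distributions, least squares can beat $\ell_1$ minimization (Gribonval et al., 2012; El Karoui et al., 2013). The available bounds on the squared error restrict the design or the loss. The classical theory assumes small leverages (Huber, 1973; Pollard, 1991). Exact high-dimensional limits use random designs (Donoho and Montanari, 2016), and the fixed-design results of Lei et al. (2018) use strongly convex losses.

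The closest result we know is that of d'Orsi, Novikov and Steurer (2021). They prove an $O(n)$ bound for Huber regression, with high probability, when no vector in the column span of the design is concentrated on $O(n)$ coordinates. Their noise is much more general than ours. However, their condition fails in smoothing, where each column of the design involves only two time steps. Estimation theory in Hellinger distance needs no design condition (Baraud et al., 2017), but that distance truncates large coordinates of the error. Those coordinates are the main difficulty here.

We control them using symmetry. If two noise vectors produce large errors of opposite signs, then the optimal value of (1.3) has a large convexity gap between them. We turn this gap into a probability bound in two ways. For moderate errors, we tilt the noise law by the likelihood ratio. For large errors, we smooth the kinks through the dual representation of the penalty, and show that the costs of smoothing at different scales telescope.

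Section 2 fixes notation. Section 3 states the upper bounds and the lemmas behind them, and Section 4 constructs a model attaining the logarithm. Section 5 turns to dynamic systems, and Section 6 records what remains open. The longer proofs are collected in Section 7.

## 2. PLQ Building Blocks and Estimation Errors

### 2.1 Preliminaries

We use the following standard results. Relative entropy is denoted by $\mathrm{KL}$. For the first two items, see Boucheron et al. (2013, Chapter 4).

- (Entropy inequalities) We have $\int f\,d\nu\le \mathrm{KL}(\nu|\pi)+\log\int\exp(f)\,d\pi$. If $\pi=\prod_i\pi_i$, then $\mathrm{KL}(\nu|\pi)\le\sum_i\mathbb E_\nu \mathrm{KL}(\nu_i|\pi_i)$, where $\nu_i$ is the conditional law of coordinate $i$ given all the others. Equality holds if one conditions only on the preceding coordinates (chain rule).
- (Pinsker) On $\mathbb R$, the uniform distance $\tau$ between the distribution functions of $\nu$ and $\pi$ satisfies $\tau^2\le \mathrm{KL}(\nu|\pi)$.
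- (Talagrand, 1996) The *monotone coupling* of laws on $\mathbb R$ applies their quantile functions to one uniform variable. Let $(Y,Y_0)$ be this coupling of $\nu$ and $\pi$. If $\pi$ is standard Gaussian, then $\mathbb E|Y-Y_0|^2\le2\,\mathrm{KL}(\nu|\pi)$. If $\pi$ is standard Laplace, then $\mathbb E\min\{|Y-Y_0|,|Y-Y_0|^2\}\le C\,\mathrm{KL}(\nu|\pi)$.
- (Prékopa–Leindler) If $f,g,h\ge0$ and $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $\int h\ge(\int f\int g)^{1/2}$.
- (Šidák, 1967) A centered Gaussian vector $g$ satisfies $\Pr(\|g\|_\infty\le t)\ge\prod_i\Pr(|g_i|\le t)$.

### 2.2 Building blocks

**Definition 1 (building blocks).** A *block* is a finite, convex, coercive function on $\mathbb R$ with minimum $0$ that consists of finitely many affine or quadratic pieces, and whose associated density has mean $0$ and variance $1$. It is *symmetric* if it is even. A *kink* is a point where it is not differentiable. It has *quadratic tails* if both unbounded pieces are strictly convex, and *linear tails* otherwise.

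**Remark 2 (scalar examples).** After scaling, the Huber and soft insensitive losses are symmetric blocks with linear tails and no kinks. The $\ell_1$ and Vapnik losses have linear tails and kinks. The elastic net has quadratic tails and a kink.

Throughout, the $\rho_i$ are chosen from a fixed finite family $\mathcal P$ of blocks. Positive constants $c,C$ depend only on $\mathcal P$ and may change from line to line. The law of $\xi$ is $\pi=\prod_i\pi_i$.

Stack $Q^{-1/2}G$ and $R^{-1/2}H$ into a matrix $X$, and let $E=\mathrm{Ran}(X)$, a subspace of dimension $n$. The whitened error $e=X(\hat x-x)$ satisfies $\|e\|=\|\hat x-x\|_{\Sigma^{-1}}$. The errors of the solutions of (1.3) form the compact set $\mathcal M(\xi)$ of minimizers in
$$F(\xi)=\min_{e\in E}\rho(\xi-e).$$
Our upper bounds concern the worst minimizer,
$$D(\xi)=\max_{e\in\mathcal M(\xi)}\|e\|.$$
After reordering coordinates, every $n$-dimensional subspace has the form $\{(x,Hx)\}$. Hence the results also cover maximum likelihood regression with any fixed design.

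Let $\delta_i^2$ be the $i$th diagonal entry of the orthogonal projection onto $E$. Then $\sum_i\delta_i^2=n$, and $|e_i|\le\delta_i\|e\|$ on $E$. Coordinates with $\delta_i=0$ do not affect $\mathcal M$ and are discarded. Let $d_i(s)$ be the distance from $s$ to the kinks of $\rho_i$, with $d_i=\infty$ if there are none.

Set $\theta_i(s)=s^2/2$ when $\rho_i$ has quadratic tails. Otherwise, let $\theta_i$ be the Huber function $\sup_{|u|\le1}\{us-u^2/2\}$. Write $\theta(e)=\sum_i\theta_i(e_i)$, and note that $\theta(2e)\le4\theta(e)$.

A symmetric block has a positive continuous density with exactly Gaussian or exponential tails. The increasing map carrying the Gaussian, respectively Laplace, law to $\pi_i$ is therefore Lipschitz. By Talagrand's inequality, the monotone coupling of any $\nu$ with $\pi_i$ satisfies
$$\mathbb E\,\theta_i(Y-Y_0)\le C\,\mathrm{KL}(\nu|\pi_i). \tag{2.1}$$

## 3. Error Bounds for PLQ Estimators

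**Theorem 3 (MAP error).** The following bounds hold for every $m$ and all $G,H,Q,R$.

1. If all blocks are symmetric and have no kinks, or if all have quadratic tails, then $\mathbb ED^2\le Cn$.
2. If all blocks are symmetric, then $\mathbb ED^2\le Cn\log(2n)$.
3. In every case, $\mathbb ED^2\le Cn^2$.

The proof uses the six lemmas below, all proved in the Appendix. The first is a Hellinger-type estimate and needs no symmetry.

**Lemma 4.** The variable $\mathcal E=\max_{e\in\mathcal M}\theta(e)$ satisfies $\mathbb E\exp(c\,\mathcal E)\le\exp(Cn)$.

This bound still allows a single coordinate of $e$ to have size $n$. For the rest of the section, assume that all blocks are symmetric. We study the number of errors at level $T$,
$$Z_T=\max_{e\in\mathcal M}\#\{i:|e_i|\ge4T\}.$$

### 3.1 Moderate errors

For an index set $S$ and signs $\sigma\in\{\pm1\}^S$, define two events:

- $B(S,T)$ is the event that $|\xi_i|>T$ for more than a quarter of the indices $i\in S$.
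- $A(S,\sigma,T)$ is the event that $B(S,T)$ fails and some $e\in\mathcal M(\xi)$ has $\sigma_ie_i\ge2T$ for all $i\in S$.

For a convex function $f$, write $J_f(\xi,\xi')=f(\xi)+f(\xi')-2f(\frac{\xi+\xi'}2)$. Set $\Lambda=2n^2$, and define $F_0$ as $F$ with the additional constraint $\|e\|\le\Lambda$.

**Lemma 5 (opposite errors).** There are constants $T_*\ge2$ and $c_1>0$ such that, for $T\ge T_*$, we have $\pi(B(S,T))\le\exp(-cT|S|)$ and
$$J_F(\xi,\xi')\ge c_1T|S|\qquad\text{whenever }\ \xi,\,-\xi'\in A(S,\sigma,T).$$
The same inequality holds for $J_{F_0}$ if also $D(\xi),D(\xi')\le\Lambda$.

Let $\Delta=\rho-F$ be the log likelihood ratio. For $0<\lambda<1$, let $\pi^\lambda$ be the probability measure proportional to $\exp(\lambda\Delta)\pi$.

**Lemma 6 (tilting).** For $T\ge T_*$ and $0<\lambda\le c$,
$$\pi^\lambda(A(S,\sigma,T))\le\exp(-c\lambda T|S|),\qquad \mathrm{KL}(\pi|\pi^\lambda)\le Cn\lambda^2 .$$

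The first bound uses Prékopa–Leindler in the manner of Maurey (1991). The second is a concentration bound for $\Delta$, in the spirit of Boucheron and Massart (2011).

**Lemma 7 (counting).** Let $T\ge T_*$, let $\alpha>0$, and let $\nu$ be a probability measure. Suppose that $\nu(A(S,\sigma,T))$ and $\pi(B(S,T))$ are at most $\exp(-\alpha|S|)$ for all $S,\sigma$. Then
$$\alpha\,\mathbb EZ_T\le C(n+\mathbb ED^2)\,\frac{\log T}{T^2}+\mathrm{KL}(\pi|\nu).$$

### 3.2 Large errors

Applying Lemmas 6 and 7 at every level would lose several logarithms. We use them only up to $T\approx\log^3n$, and treat all higher levels together.

Set $L=\log(8n)\ge2$, and define the even, $L$-Lipschitz weights
$$\omega_i(s)=\min\{1,\ L\Lambda\delta_i,\ L(\delta_i+d_i(s))\}.$$
These weights remove the dependence on $m$. With $t=|s-s'|$, define the cost
$$\gamma_i(s,s')=\theta_i(t)+\min\Big\{t,\frac{t^2}{\omega_i(s)}\Big\}\,\mathbf 1\{d_i(s)\le2\Lambda\delta_i+3t\},$$
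and put $\gamma(\xi,\xi')=\sum_i\gamma_i(\xi_i,\xi_i')$.

**Lemma 8 (separation).** If $A$ is a Borel set and $\gamma(\xi,\xi')\ge a$ whenever $\xi,-\xi'\in A$, then $\pi(A)\le\exp(-ca)$.

To smooth the penalties, write
$$\rho_i(s)=\rho_i^0(s)+\sum_\kappa c_{i\kappa}|s-\kappa|,$$
where $\kappa$ runs over the kinks and $c_{i\kappa}$ is half the jump of $\rho_i'$ at $\kappa$. Then $\rho_i^0$ is convex. Its derivative is Lipschitz, and is bounded when the tails are linear.

For $a\ge0$, define the quadratic support function
$$|s|_a=\max_{|u|\le1}\Big\{us+\frac a2(1-u^2)\Big\}.$$
It is jointly convex in $(s,a)$, and $|s|\le|s|_a\le|s|+\frac a2\mathbf 1\{|s|<a\}$. For $a\in\mathbb R^m_+$, set
$$\Psi(\xi,a)=\min_{e\in E,\ \|e\|\le\Lambda}\ \sum_i\Big[\rho_i^0(\xi_i-e_i)+\sum_\kappa c_{i\kappa}|\xi_i-e_i-\kappa|_{a_i}\Big]. \tag{3.1}$$
This function is jointly convex as well. Finally, let
$$F_\lambda(\xi)=\Psi\big(\xi,(\lambda\omega_i(\xi_i))_i\big),\qquad g_\lambda=F_{2\lambda}-2F_\lambda+F_0 .$$
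These functions are even, $F_\lambda\ge F_0$, and $g_\lambda\ge0$.

**Lemma 9 (smoothing).** If no block has a kink, then $J_F\le C\gamma$. In general, for $0<\lambda\le L^{-2}$,
$$J_{F_0}(\xi,\xi')\le\frac C\lambda\,\gamma(\xi,\xi')+g_\lambda(\xi)+g_\lambda(\xi'), \tag{3.2}$$
$$\mathbb E\big[(F_\lambda-F_0)\mathbf 1\{D\le\Lambda\}\big]\le C\lambda n. \tag{3.3}$$

## 4. Constructing Worst-Case Models

The logarithm in Theorem 3 is necessary, even if the best minimizer is selected.

**Theorem 10.** For every $n$, there is a model with $\ell_1$ blocks and $m\le2n$ such that
$$\mathbb E\min_{e\in\mathcal M}\|e\|^2\ge c\,n\log(2n).$$

We describe the model here and analyze it in the Appendix. Let $k$ be a large odd integer, and put $\ell=400^k$ and $\epsilon=4^{-k}$. Let $\mathcal S=\{\sigma\in\{\pm1\}^k:\sigma_1=1\}$, and let $\sigma^{(j)}$ be $\sigma$ with its $j$th sign reversed. For $t\in\mathbb R^{\mathcal S}$, define the linear maps
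$$y=y(t)=\frac2k\sum_{\sigma\in\mathcal S}t_\sigma\sigma,$$
$$W_\sigma t=\big(k^3\langle\sigma,y\rangle-t_\sigma,\ k^3\langle\sigma^{(1)},y\rangle,\dots,k^3\langle\sigma^{(k)},y\rangle\big)\in\mathbb R^{k+1}.$$
The subspace $E$ consists of all $e=(p,t,q)$ such that
$$\sum_{l=1}^{\ell}p_{jl}=y_j(t)\quad(1\le j\le k),\qquad \sum_{\tau\in\{\pm1\}^{k+1}}q_{\sigma\tau}\,\tau=\epsilon W_\sigma t\quad(\sigma\in\mathcal S). \tag{4.1}$$

The coordinates $p$ form $k$ random walks, each of which pulls one $y_j$ over a distance of order $\sqrt\ell$. This makes $\|t\|_1$ of order $k\sqrt\ell$. The coordinates $q$ force a fixed fraction of that mass into a single entry of $t$. The squared error is then at least of order $k^2\ell$, while $n$ is of order $k\ell$.

## 5. Consequences for Kalman Smoothing

Consider the system $x_k=G_kx_{k-1}+w_k$, $z_k=H_kx_k+v_k$ for $k=1,\dots,N$. The states lie in $\mathbb R^d$, $x_0$ is known, and the noises have positive definite covariances $Q_k,R_k$. Up to the sign of $w$, this is (1.1) with $n=Nd$.

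**Corollary 11.** Suppose that the noises are built from symmetric blocks. Let $\tilde x_k$ be the errors of any MAP smoother, with $\tilde x_0=0$. Then
$$\frac1N\sum_{k=1}^N\mathbb E\Big[\|\tilde x_k-G_k\tilde x_{k-1}\|^2_{Q_k^{-1}}+\|H_k\tilde x_k\|^2_{R_k^{-1}}\Big]\le Cd\log(2Nd).$$
If no block has a kink, the bound is $Cd$. For the classical smoother, the left side equals $d$.

*Proof.* The sum is $\mathbb E\|\hat x-x\|^2_{\Sigma^{-1}}$. Apply Theorem 3 and (1.2). ∎

No stability, observability or conditioning assumption is involved. The next example shows that symmetry cannot be dropped, and that the comparison cannot be made state by state.

**Remark 12 (a random walk with one measurement).** Take $d=1$, $G_k=1$, unit variances, and the single measurement $z=-x_N/2+v$. Then
$$E=\{e:2e_0+e_1+\dots+e_N=0\},$$
where $e_0$ belongs to the measurement. Let every block be $\varphi(s-\kappa)$, where $\varphi(s)=\max\{\alpha s,-\alpha' s\}$ is the quantile loss and $\alpha,\alpha'>0$. Mean zero requires $\kappa=1/\alpha'-1/\alpha$.

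Put $s_j=\xi_j-e_j-\kappa$. The sum $\bar s=2s_0+\sum_{j\ge1}s_j$ does not depend on $e\in E$. By sublinearity,
$$\sum_{j\ge0}\varphi(s_j)\ge\tfrac12\varphi(\bar s)+\tfrac12\sum_{j\ge1}\varphi(s_j).$$
Hence the unique minimizer has $s_j=0$ for $j\ge1$. It follows that
$$\mathbb E\,\tilde x_N^2=4\,\mathbb Ee_0^2=N+\kappa^2N^2 .$$
If $\alpha\ne\alpha'$, this attains the order $n^2$ in Theorem 3. If $\alpha=\alpha'$, the $\ell_1$ smoother has error variance $N$ at the final state, while that of the Kalman smoother is $(1/N+1/4)^{-1}<4$.

## 6. Conclusions

Matching the covariances of a PLQ model gives the MAP estimator an error guarantee that holds for every linear model. Relative to the linear estimator, it loses at most a constant factor for differentiable symmetric penalties, a logarithmic factor for symmetric penalties, and a factor $n$ in general. The last two orders are attained.

We have not determined whether the Vapnik density alone attains the logarithm, or whether the logarithm can occur in smoothing when the state dimension stays fixed. The constants have not been optimized. The proofs also assume that the noise model is correct and that the penalties are finite valued.

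## 7. Appendix

### 7.1 Proof of Lemma 4

The conjugate $\theta^*(u)$ equals $\|u\|^2/2$ if $|u_i|\le1$ for all blocks with linear tails, and is infinite otherwise. Each $\xi_i$ is centered and subexponential, and is subgaussian when its block has quadratic tails. Hence $\log\mathbb E\exp(a\langle u,\xi\rangle)\le Ca^2\theta^*(u)$ for $|a|\le c$, and
$$\Pr(|\langle u,\xi\rangle|\ge s/4)\le2\exp(-cs)\qquad\text{if }\theta^*(u)\le s. \tag{7.1}$$

Fix $s>0$, and let $\|\cdot\|_{(s)}$ be the norm with unit ball $\{\theta\le s\}$. Take a $\frac12$-net of the dual unit sphere of $(E,\|\cdot\|_{(s)})$, extend its elements by Hahn–Banach, and multiply them by $s$. This gives at most $5^n$ vectors $u$ with $\langle u,\cdot\rangle\le s\|\cdot\|_{(s)}$ and $\max_u\langle u,e\rangle\ge\frac s2\|e\|_{(s)}$ on $E$.

Since $\theta\ge s\|\cdot\|_{(s)}$ outside the unit ball, each $u$ has $\theta^*(u)\le s$. If $e\in E$ and $\theta(e)>4s$, then $\|e\|_{(s)}>2$, so $\langle u,e\rangle>s$ for some $u$.

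Fix $u$, and let $\Omega_u$ be the event that $\langle u,\xi\rangle\le s/4$ and $\langle u,e\rangle>s$ for some $e\in\mathcal M(\xi)$. The set of optimal residuals $\xi-\mathcal M(\xi)$ is constant on each coset of $E$. On a given coset, let $r$ be an optimal residual minimizing $\langle u,r\rangle$.

The map $\xi\mapsto(\xi+r)/2$ has Jacobian $2^{-n}$ on the coset and does not decrease the density. It sends $\Omega_u$ into $\{\langle u,\cdot\rangle\le-s/4\}$. Integrating over cosets gives
$$\pi(\Omega_u)\le2^n\Pr(\langle u,\xi\rangle\le-s/4).$$
By (7.1), $\Pr(\mathcal E>4s)\le4\cdot10^n\exp(-cs)$, which proves the lemma. ∎

### 7.2 Proof of Lemma 5

For large $T$, we have $\Pr(|\xi_i|>T)\le\exp(-cT)$ and $\rho_i(T)\ge cT$. Thus $\pi(B(S,T))\le2^{|S|}\exp(-cT|S|/4)$, which gives the first claim.

Let $e,e'$ be the minimizers supplied by the hypotheses, and put $r=\xi-e$ and $r'=\xi'-e'$. Using $(e+e')/2$ as a competitor at the midpoint gives
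$$J_F(\xi,\xi')\ge\sum_iJ_{\rho_i}(r_i,r_i').$$
The same competitor works for $F_0$ when $D(\xi),D(\xi')\le\Lambda$.

On at least half of $S$, both $|\xi_i|$ and $|\xi_i'|$ are at most $T$. There $\sigma_ir_i\le-T$ and $\sigma_ir_i'\ge T$. For $T\le a\le a'$, convexity and $\rho_i(0)=0$ give $2\rho_i(\frac{a'-a}2)\le\rho_i(a')$. Each of these terms is therefore at least $\rho_i(T)\ge cT$, and all other terms are nonnegative. ∎

### 7.3 A monotone selection

Let $\bar e(\xi)$ be the element of $\mathcal M(\xi)$ of least norm. When the other coordinates of $\xi$ are fixed, write $\bar e_i(s)$ for its $i$th entry at $\xi_i=s$.

**Lemma 13.** The function $\bar e_i(s)$ is nondecreasing and $1$-Lipschitz, and $\sum_i\mathbb E\,\partial_i\bar e_i\le n$.

*Proof.* This is the usual degrees-of-freedom computation. Mollify the $\rho_i$ and add $\frac\epsilon2\|e\|^2$ to the objective. Let the columns of $V$ be an orthonormal basis of $E$, and let $M$ be the diagonal Hessian of the mollified $\rho$ at the residual.

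The minimizer has Jacobian $V(\epsilon I+V^TMV)^{-1}V^TM$. Its diagonal equals that of $M^{1/2}V(\epsilon I+V^TMV)^{-1}V^TM^{1/2}$, a symmetric matrix of rank at most $n$ with spectrum in $[0,1]$. So the claims hold for the approximation.

Remove the mollification, and then let $\epsilon\downarrow0$. The minimizers converge pointwise to $\bar e$. The bounded partial derivatives converge weakly$^*$ on coordinate lines, so the claims pass to the limit. ∎

Choose $b\ge2$, depending only on $\mathcal P$, so that all kinks lie in $[2-b,b-2]$. Put
$$\beta_i=\max_{|s|\le b}\min\{1,|\bar e_i(s)|\}.$$
By monotonicity, $|\bar e_i|\ge\beta_i$ on one of the half-lines $[b,\infty)$ and $(-\infty,-b]$. Hence, if $\nu$ gives each half-line at least half of its $\pi_i$-mass,
$$\beta_i^2\le C\int\theta_i(\bar e_i(s))\,d\nu(s). \tag{7.2}$$

### 7.4 Proof of Lemma 6

The density $f$ of $\pi^\lambda$ is even and proportional to $\exp[-(1-\lambda)\rho-\lambda F]$. Let $A=A(S,\sigma,T)$. For $\xi,-\xi'\in A$, Lemma 5 gives
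$$f\big(\tfrac{\xi+\xi'}2\big)\ge\exp(\lambda c_1T|S|/2)\sqrt{f(\xi)f(\xi')}.$$
Prékopa–Leindler, applied to $f\mathbf 1_A$ and $f\mathbf 1_{-A}$, yields the first claim.

For the second claim, fix all coordinates except the $i$th, and regard $\Delta$ as a function of that coordinate. Let $\nu$ be its conditional law under $\pi^\lambda$, and set
$$K=\mathrm{KL}(\nu|\pi_i),\qquad \Theta=\int\theta_i(\bar e_i)\,d\nu .$$
These are finite because $0\le\Delta\le\rho$. Let $(Y,Y_0)$ be the monotone coupling of $\nu$ and $\pi_i$. Let $\tau\le\sqrt K$ be the uniform distance between their distribution functions.

By Jensen's inequality, $K\le\lambda\,\mathbb E[\Delta(Y)-\Delta(Y_0)]$. Put $h=\bar e_i(Y)$. Using the minimizer at $Y$ as a competitor at $Y_0$ gives
$$\Delta(Y)-\Delta(Y_0)\le\int_{Y_0}^{Y}[\rho_i'(s)-\rho_i'(s-h)]\,ds .$$
The absolute value of the integrand is at most
$$C\chi(h)+C\,\mathbf 1\{d_i(s)\le\min(|h|,1)\},$$
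where $\chi(h)=|h|$ for quadratic tails and $\chi(h)=\min(|h|,1)$ for linear tails.

Since $\chi(h)|t|\le C\sqrt{\theta_i(h)\theta_i(t)}+C\theta_i(t)$, inequality (2.1) bounds the expected contribution of the first term by $C\sqrt{\Theta K}+CK$. For the indicator term, there are two cases.

- If $|Y|>b$, its integral is bounded, and vanishes unless $|Y-Y_0|\ge1$. By (2.1), the expected contribution is at most $CK$.
- If $|Y|\le b$, it is supported on $\{d_i\le\beta_i\}$. A given $s$ lies between $Y$ and $Y_0$ with probability at most $\tau$. The expected contribution is therefore at most $C\beta_i\tau$.

If $\tau\le\frac12\pi_i([b,\infty))$, then (7.2) gives $\beta_i\le C\sqrt\Theta$. Otherwise, $\beta_i\le1\le C\tau$. In either case, we obtain $K\le C\lambda(\sqrt{\Theta K}+K)$. Hence $K\le C\lambda^2\Theta$ for small $\lambda$.

The two entropy inequalities and Lemma 4 now give
$$\mathrm{KL}(\pi^\lambda|\pi)\le C\lambda^2\,\mathbb E_{\pi^\lambda}\mathcal E\le C\lambda^2\big(\mathrm{KL}(\pi^\lambda|\pi)+n\big).$$
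So $\mathrm{KL}(\pi^\lambda|\pi)\le Cn\lambda^2$ for small $\lambda$.

We finish with Herbst's argument. For $\psi(\lambda)=\log\mathbb E\exp(\lambda\Delta)$, the last bound says that $(\psi(\lambda)/\lambda)'\le Cn$. Integrating from $0$ yields
$$\mathrm{KL}(\pi|\pi^\lambda)=\psi(\lambda)-\lambda\,\mathbb E\Delta\le Cn\lambda^2 . \qquad∎$$

### 7.5 Proof of Lemma 7

We first bound a covering number, using the Gaussian shift argument from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

Let $a\ge\sqrt n$. Let $\mathcal N$ be a maximal subset of $\{e\in E:\|e\|\le a\}$ whose pairwise $\ell_\infty$ distances exceed $T$. Its points cover this ball within $\ell_\infty$ distance $T$. The translates of $U=\{e\in E:\|e\|_\infty\le T/2\}$ by these points are disjoint.

Let $g$ be a centered isotropic Gaussian vector in $E$, with variance $s^2=T^2/(16\log T)$ in each direction. Then
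$$\Pr(|g_i|>T/2)\le T^{-2/\delta_i^2}\le\delta_i^2T^{-2}.$$
Šidák's inequality gives $\Pr(g\in U)\ge\exp(-2n/T^2)$. Since $U$ is symmetric, translating it by a vector of norm at most $a$ multiplies its probability by at least $\exp(-a^2/2s^2)$. Hence
$$\log|\mathcal N|\le Ca^2T^{-2}\log T .$$

Take such a set $\mathcal N_j$ for each radius $a_j=2^j\max\{\sqrt n,T\}$, $j\ge0$. Put $h_j=\log|\mathcal N_j|+3a_j^2T^{-2}\log T$, so that
$$\sum_j|\mathcal N_j|\exp(-h_j)\le\sum_jT^{-3\cdot4^j}\le T^{-2}.$$
For $q\in\mathcal N_j$, let $S_q=\{i:|q_i|\ge3T\}$, and let $\sigma_q$ be the signs of $q$ on $S_q$. Define
$$Y_A=\sup_{j}\max_{q\in\mathcal N_j}\big(\alpha|S_q|\,\mathbf 1_{A(S_q,\sigma_q,T)}-h_j\big)_+ ,$$
and define $Y_B$ in the same way from $B(S_q,T)$.

By hypothesis, $\mathbb E_\nu\exp Y_A$ and $\mathbb E_\pi\exp Y_B$ are at most $1+T^{-2}$. The first entropy inequality gives
$$\mathbb E(Y_A+Y_B)\le \mathrm{KL}(\pi|\nu)+2T^{-2}.$$

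Suppose that $Z_T>0$, so that $D\ge T$. Choose $e$ attaining $Z_T$, the least $j$ with $a_j\ge D$, and $q\in\mathcal N_j$ with $\|e-q\|_\infty\le T$. Then $a_j^2\le n+4D^2$ and $|S_q|\ge Z_T$. Moreover, $A(S_q,\sigma_q,T)$ or $B(S_q,T)$ occurs. Thus
$$\alpha Z_T\le Y_A+Y_B+C(n+D^2)T^{-2}\log T .$$
This also holds when $Z_T=0$. Taking expectations proves the lemma. ∎

### 7.6 Proof of Lemma 8

The density of $\pi_i$ is bounded, and $\log(1+4\Lambda)\le CL$. The definition of $\omega_i$ therefore gives
$$\int_{\{d_i\le4\Lambda\delta_i\}}\frac{d\pi_i}{\omega_i}\le C. \tag{7.3}$$

Let $(Y,Y')$ be the monotone coupling of two laws $\nu,\nu'$ on $\mathbb R$, and suppose that $K=\mathrm{KL}(\nu|\pi_i)+\mathrm{KL}(\nu'|\pi_i)$ is finite. We claim that
$$\mathbb E\,\gamma_i(Y,Y')\le CK. \tag{7.4}$$

Put $t=|Y-Y'|$. Applying (2.1) to both laws gives $\mathbb E\theta_i(t)\le CK$. If $t\ge1$ or $\omega_i(Y)=1$, the second term of $\gamma_i$ is at most $2\theta_i(t)$.

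In the remaining case, that term vanishes unless $d_i(Y)\le5$. Then $Y$ and $Y'$ lie in a fixed compact interval, on which the density of $\pi_i$ is bounded below. By Pinsker's inequality, the distribution function of $\pi_i$ differs by at most $2\sqrt K$ at $Y$ and $Y'$. Hence $t\le\bar t:=C\sqrt K$, and the second term is at most $h(Y)$, where
$$h=\min\Big\{1,\ \frac{\bar t^{\,2}}{\omega_i}\mathbf 1\{d_i\le4\Lambda\delta_i\}+\bar t\,\mathbf 1\{d_i\le6\bar t\}\Big\}.$$
By (7.3), $\int h\,d\pi_i\le C\bar t^{\,2}$. Since $\exp h\le1+2h$, the first entropy inequality gives $\int h\,d\nu\le K+2\int h\,d\pi_i\le CK$. This proves (7.4).

We conclude by Marton's (1986) argument. Assume that $\pi(A)>0$. Couple $\pi(\cdot\,|A)$ and $\pi(\cdot\,|{-A})$ one coordinate at a time, using the monotone coupling of the conditional laws given the preceding coordinates. By (7.4) and the chain rule,
$$a\le\mathbb E\gamma\le C\log\big(1/\pi(A)\big). \qquad∎$$

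### 7.7 Proof of Lemma 9

**Blocks without kinks.** Let $e,e'$ be minimizers at $\xi,\xi'$, with residuals $r,r'$. Put $p=\nabla\rho(r)$ and $p'=\nabla\rho(r')$. These are the gradients of $F$, so $J_F(\xi,\xi')\le\frac12\langle p-p',\xi-\xi'\rangle$. Optimality gives $\langle p-p',e-e'\rangle\ge0$, and hence
$$\langle p-p',\xi-\xi'\rangle\le\sum_i(p_i-p_i')\big[2(\xi_i-\xi_i')-(r_i-r_i')\big]. \tag{7.5}$$

Put $t=|\xi_i-\xi_i'|$. Since $\rho_i'$ is nondecreasing, the $i$th term is at most $2t|p_i-p_i'|$, and it is positive only if $|r_i-r_i'|\le2t$. The derivative is Lipschitz, and it is bounded for linear tails. So the term is at most $C\theta_i(t)$, which proves $J_F\le C\gamma$.

**Proof of (3.2).** Let $a_i=\lambda\omega_i(\xi_i)>0$, and let $e$ now be a minimizer in (3.1), with $r=\xi-e$. The objective is convex and differentiable. Thus $\Psi$ is differentiable at $(\xi,a)$, and $p=\nabla_\xi\Psi(\xi,a)$ has entries
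$$p_i=(\rho_i^0)'(r_i)+\sum_\kappa c_{i\kappa}u_{i\kappa},$$
where $u_{i\kappa}$ is the projection of $(r_i-\kappa)/a_i$ onto $[-1,1]$.

Convexity gives $\langle\nabla_a\Psi,a\rangle\le F_{2\lambda}(\xi)-F_\lambda(\xi)$. Therefore, for every $\zeta$,
$$F_0(\zeta)\ge F_\lambda(\xi)+\langle p,\zeta-\xi\rangle-\langle\nabla_a\Psi,a\rangle\ge F_0(\xi)-g_\lambda(\xi)+\langle p,\zeta-\xi\rangle .$$
Apply this at $\xi$ and at $\xi'$, with $\zeta$ their midpoint. Using primes for the quantities at $\xi'$, we get
$$J_{F_0}(\xi,\xi')\le\tfrac12\langle p-p',\xi-\xi'\rangle+g_\lambda(\xi)+g_\lambda(\xi').$$

Both minimizations are over the same convex set, so (7.5) still holds. As before, $(\rho_i^0)'$ contributes at most $C\theta_i(t)$. For each kink, it remains to bound
$$I=(u-u')\big[2(\xi_i-\xi_i')-(r_i-r_i')\big],\qquad u=u_{i\kappa},\quad u'=u'_{i\kappa}.$$

The number $r_i-\kappa-a_iu$ lies in the normal cone to $[-1,1]$ at $u$, and similarly for the primed quantities. Also, $|a_i-a_i'|\le\lambda Lt\le t$. By monotonicity of the normal cone,
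$$(u-u')(r_i-r_i')\ge(u-u')(a_iu-a_i'u')\ge a_i(u-u')^2-t|u-u'|.$$
Thus
$$I\le3t|u-u'|-a_i(u-u')^2\le\frac6\lambda\min\Big\{t,\frac{t^2}{\omega_i(\xi_i)}\Big\}.$$

If $I>0$ and $u>u'$, then $r_i-\kappa>-a_i$, $r_i'-\kappa<a_i'$, and $r_i-r_i'<2t$. Hence $|r_i-\kappa|\le a_i+3t$. The case $u<u'$ is symmetric. Since $|e_i|$ and $a_i$ are at most $\Lambda\delta_i$, it follows that $d_i(\xi_i)\le2\Lambda\delta_i+3t$. So $I\le6\gamma_i/\lambda$ in all cases, which proves (3.2).

**Proof of (3.3).** On $\{D\le\Lambda\}$, use $\bar e$ as a competitor in (3.1). With $\bar r=\xi-\bar e$,
$$F_\lambda-F_0\le C\lambda\sum_i\omega_i(\xi_i)\,\mathbf 1\{d_i(\bar r_i)<\lambda\omega_i(\xi_i)\}.$$
Fix all coordinates except $\xi_i=s$, and let $O$ be the set of $s$ where the $i$th indicator is one.

If $s\in O$ and $|s|>b$, then $|\bar e_i(s)|\ge1$, so $\omega_i(s)\le2\theta_i(\bar e_i(s))$.

If $s\in O$ and $|s|\le b$, then $\omega_i\le L(\delta_i+|\bar e_i|+\lambda\omega_i)$. Since $L\lambda\le\frac12$ and $\omega_i\le1$, this gives $\omega_i(s)\le\bar\omega:=2L(\delta_i+\beta_i)$.

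By Lemma 13, the derivatives $\bar e_i'$ and $\bar r_i'$ are nonnegative and sum to one. Hence
$$\int_{O\cap[-b,b]}\omega_i\,d\pi_i\le\int\bar e_i'\,d\pi_i+C\bar\omega\int\mathbf 1\{d_i(\bar r_i(s))<\lambda\bar\omega\}\,\bar r_i'(s)\,ds\le\int\bar e_i'\,d\pi_i+C\lambda\bar\omega^2 .$$

Now average over the other coordinates and sum over $i$. Lemmas 4 and 13, inequality (7.2), and $\sum_i\delta_i^2=n$ bound the total by $Cn(1+\lambda L^2)\le Cn$. ∎

### 7.8 Proof of Theorem 3

Since $D\le C(1+\mathcal E)$, Lemma 4 gives $\mathbb ED^4\le Cn^4$. This proves part 3. If all tails are quadratic, then $D^2=2\mathcal E$, and Lemma 4 gives $\mathbb ED^2\le Cn$.

Assume now that all blocks are symmetric, and put $\mathcal R=n+\mathbb ED^2<\infty$. Let $T$ range over the levels $T_0,2T_0,4T_0,\dots$, where $T_0\ge T_*$ is a large constant to be chosen last. Grouping coordinates by size gives
$$D^2\le8T_0\,\mathcal E+64\sum_TT^2Z_T. \tag{7.6}$$

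**Part 1.** Without kinks, Lemmas 5, 8 and 9 give $\pi(A(S,\sigma,T))\le\exp(-cT|S|)$. Lemma 7, with $\nu=\pi$ and $\alpha=cT$, yields
$$T^2\,\mathbb EZ_T\le C\mathcal R\,\frac{\log T}T.$$
By (7.6), $\mathcal R\le CT_0n+C\mathcal R\,T_0^{-1}\log T_0$. A sufficiently large $T_0$ gives the result.

**Part 2, moderate levels.** Apply Lemmas 6 and 7 with $\lambda=T^{-1}\log^3T$, $\nu=\pi^\lambda$ and $\alpha=c\lambda T$. This gives
$$T^2\,\mathbb EZ_T\le\frac{C\mathcal R}{\log^2T}+Cn\log^3T .$$
Hence, for any level $T_1$,
$$\sum_{T<T_1}T^2\,\mathbb EZ_T\le\frac{C\mathcal R}{\log T_0}+Cn\log^4T_1. \tag{7.7}$$

**Part 2, large levels.** Put $\lambda_T=C_2L/T$, where $C_2$ is a large constant. Let $T_1$ be the first level with $2\lambda_{T_1}\le L^{-2}$. Then $T_1\le\max\{T_0,4C_2L^3\}$. For $T\ge T_1$, define
$$A'(S,\sigma,T)=A(S,\sigma,T)\cap\{D\le\Lambda,\ g_{\lambda_T}\le c_1T|S|/4\}.$$

If $\xi,-\xi'\in A'(S,\sigma,T)$, then Lemma 5 and (3.2) give
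$$\gamma(\xi,\xi')\ge c\lambda_TT|S|=cC_2L|S|.$$
By Lemmas 5 and 8, we can choose $C_2$ so that $A'(S,\sigma,T)$ and $B(S,T)$ each have probability at most $(8n)^{-11|S|}$.

On $\{D\le\Lambda\}$, a coordinate of a minimizer can exceed $1$ in absolute value only if $\Lambda\delta_i\ge1$. There are at most $n\Lambda^2=4n^5$ such indices. Let $\Omega$ be the union of the events $A'(S,\sigma,T)$ and $B(S,T)$ over all nonempty sets $S$ of these indices, all signs, and all levels $T_1\le T\le\Lambda$. A union bound gives $\pi(\Omega)\le CLn^{-6}$. Therefore
$$\mathbb E\big[D^2\mathbf 1_{\Omega\cup\{D>\Lambda\}}\big]\le\Lambda^2\pi(\Omega)+\Lambda^{-2}\,\mathbb ED^4\le C. \tag{7.8}$$

Outside $\Omega\cup\{D>\Lambda\}$, take $S$ and $\sigma$ from a minimizer attaining $Z_T$. The definition of $A'$ shows that $c_1TZ_T\le4g_{\lambda_T}$ for every $T\ge T_1$. Moreover,
$$\frac{g_\lambda}{2\lambda}=\frac{F_{2\lambda}-F_0}{2\lambda}-\frac{F_\lambda-F_0}{\lambda}.$$
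Since $\lambda_T$ halves from one level to the next, the sum telescopes:
$$\sum_{T\ge T_1}T^2Z_T\le CL\sum_{T\ge T_1}\frac{g_{\lambda_T}}{2\lambda_T}\le CL\,\frac{F_{2\lambda_{T_1}}-F_0}{2\lambda_{T_1}} .$$
By (3.3), the expectation of the right side over $\{D\le\Lambda\}$ is at most $CLn$.

Combining this with (7.6)–(7.8), we obtain
$$\mathcal R\le CT_0n+\frac{C\mathcal R}{\log T_0}+Cn\log^4T_1+CLn .$$
Fix $T_0$ so that the second term is at most $\mathcal R/2$. Then $\log^4T_1\le CL$, and part 2 follows. ∎

### 7.9 Proof of Theorem 10

Use the subspace (4.1). It has $m=k\ell+2^{k-1}+4^k$ coordinates and is defined by $k+(k+1)2^{k-1}$ equations. Its dimension $n_k$ therefore satisfies $k\ell\le n_k\le m\le2k\ell$.

**Reduction to $t$.** A cube is the convex hull of its vertices. Hence, for each $y\in\mathbb R^k$,
$$\min\{\|t\|_1:y(t)=y\}=\tfrac k2\|y\|_\infty. \tag{7.9}$$
For the same reason, the least $\|q\|_1$ allowed by (4.1) is $\epsilon\Gamma(t)$, where $\Gamma(t)=\sum_\sigma\|W_\sigma t\|_\infty$.

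Let $\eta_j$ be the sum of the noise on the coordinates $p_{j1},\dots,p_{j\ell}$. Let $\zeta$ be the $\ell_1$ norm of the noise on the coordinates $t$ and $q$. For fixed $t$, the minimum of $\|\xi-e\|_1$ over $p,q$ is within $\zeta$ of
$$\Phi(t)=\|y(t)-\eta\|_1+\|t\|_1+\epsilon\Gamma(t).$$
Thus the $t$-part of every $e\in\mathcal M$ satisfies
$$\Phi(t)\le\min\Phi+2\zeta. \tag{7.10}$$

Let $a$ be the median of $|\eta_1|,\dots,|\eta_k|$, and consider the event
$$\eta_1>0,\qquad \min_j|\eta_j|\ge\frac{\sqrt\ell}{10k},\qquad \frac{\sqrt\ell}2\le a\le\sqrt\ell,\qquad \zeta\le2\cdot4^k .$$
A log-concave density of variance one is bounded by $1$, so the second condition fails with probability at most $1/5$. The median absolute value of a standard Gaussian lies in $(\frac12,1)$. By the central limit theorem and the law of large numbers, the last two conditions hold with probability tending to one.

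For large $k$, the event therefore has probability at least $1/4$. We work on it from now on.

**Location of $y$.** Put $s=\frac2k\|t\|_1\ge\|y\|_\infty$, and let $\eta^{[s]}$ be the projection of $\eta$ onto $[-s,s]^k$. Then
$$\|y-\eta\|_1+\|t\|_1=\|y-\eta^{[s]}\|_1+h(s),\qquad h(s)=\frac{ks}2+\sum_j(|\eta_j|-s)_+ .$$
Since $k$ is odd, $h(s)\ge h(a)+\frac12|s-a|$.

By (7.9), there is a $t^0$ with $y(t^0)=\eta^{[a]}$ and $\|t^0\|_1=ka/2$. It satisfies $\Gamma(t^0)\le2^kk^4\sqrt\ell$. Comparing with $t^0$ in (7.10) gives, for large $k$,
$$\|y-\eta^{[s]}\|_1+\tfrac12|s-a|\le\big(k^42^{-k}+4\cdot5^{-k}\big)\sqrt\ell\le\frac{\sqrt\ell}{20k}.$$
Hence $\sigma^*=\operatorname{sign}y$ belongs to $\mathcal S$, and
$$\min_j|y_j|\ge\frac{\sqrt\ell}{20k},\qquad \|y\|_\infty\ge\frac{\sqrt\ell}3,\qquad \|t\|_1\le k\sqrt\ell\le k^3\min_j|y_j|. \tag{7.11}$$

**Concentration of $t$.** If $\sigma\ne\sigma^*$, the numbers $\sigma_jy_j$ take both signs. Reversing a suitable sign then increases $|\langle\sigma,y\rangle|$ by at least $2\min_j|y_j|$. By (7.11), $\|W_\sigma t\|_\infty$ is attained among the last $k$ entries, and so depends only on $y$.

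If $\sigma=\sigma^*$, every reversal decreases $|\langle\sigma,y\rangle|$ by at least the same amount. So $\|W_{\sigma^*}t\|_\infty=k^3\|y\|_1-t_{\sigma^*}$. Consequently, among vectors $t$ with the same $y$ that satisfy (7.11), the quantity $\Gamma(t)+t_{\sigma^*}$ is constant.

The vector $y-\frac12\|y\|_\infty\sigma^*$ has $\ell_\infty$ norm $\frac12\|y\|_\infty$. Represent it optimally as in (7.9), and add $\frac k4\|y\|_\infty$ to the entry $\sigma^*$. The result $t'$ satisfies $y(t')=y$ and
$$\|t'\|_1\le\tfrac k2\|y\|_\infty\le\|t\|_1 .$$
By (7.9), the first inequality is an equality. No cancellation has therefore occurred, and $t'_{\sigma^*}\ge\frac k4\|y\|_\infty$.

Now (7.10) gives $2\zeta\ge\Phi(t)-\Phi(t')\ge\epsilon(t'_{\sigma^*}-t_{\sigma^*})$. For large $k$,
$$t_{\sigma^*}\ge\frac{k\sqrt\ell}{12}-4\cdot16^k\ge\frac{k\sqrt\ell}{13}.$$
Thus, with probability at least $1/4$, every minimizer satisfies
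$$\|e\|^2\ge k^2\ell/169\ge c\,n_k\log(2n_k).$$

For a general large $n$, take the largest odd $k$ with $n_k\le n$ and append $n-n_k$ unconstrained coordinates. Since $n_{k+2}\le Cn_k$, the bound persists. For the remaining finitely many $n$, take $E=\mathbb R^n$, where $\mathbb E\|e\|^2=n$. ∎
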